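# How much must a fair ranker remember about its users?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided fairness asks a recommender system to maximize a concave welfare function of the utilities of its users and the exposures of its items. The online algorithm OFFR of Usunier, Do and Dohmatob does so by keeping a running utility for every user. We ask how much of this per-user memory is needed, and determine the answer up to constant factors. With $n$ equally active users, $T\le\sqrt n$ visits per user on average and $\ell$ bits of memory per user, the optimal worst-case regret is
$$\Theta\Big(\frac{4^{-\ell}}{(\ell+1)\,T}+\frac1{T^2}\Big).$$
The lower bound holds for randomized algorithms that know the instance and pool their memory across users. We also give an algorithm that works with unknown user activities, performs logarithmically many sorts per request, and comes within a factor $\ell+1$ of this rate using one $\ell$-bit register per user and one counter per item. Even with no per-user state, it improves the $1/\sqrt T$ guarantee of OFFR to $1/T$. With $\frac12\log_2T$ bits per user it reaches $1/T^2$, which OFFR provably does not.

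**Keywords:** fairness, recommender systems, online ranking, memory lower bounds

## 1 Introduction

A recommender system divides exposure among item producers and utility among users. Two-sided fairness [10] evaluates both divisions with a concave welfare function. The best policy is typically a compromise: a user is sometimes shown a ranking that suits them, and sometimes one that helps under-exposed items. When users arrive online, the compromise has to be realized across their successive visits.

Usunier, Do and Dohmatob [17] proposed OFFR, an online Frank-Wolfe algorithm for this task. Of their three objectives, two-sided fairness is the only one for which OFFR stores something about each user. This looks unavoidable, since compensating a user for a poor ranking requires remembering that it was shown. It is also costly, because a table indexed by users must be read and written at every request.

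In this paper we ask what this table buys, bit by bit. Let $T$ be the average number of visits per user. We show that a system with no table can have regret of order $1/T$. Each bit per user then divides the optimal regret by about four, until it reaches a floor of order $1/T^2$ that no amount of memory can lower. Three ideas lead to this result.

1. The compromise that a user should receive can be recomputed at each visit from item prices alone. Per-user memory is then only needed to round it to an actual ranking.
2. This rounding can be done without any bias by a small automaton, whose stationary distribution is a band-limited density.
3. Modulo a lattice, the rounding error of a user is determined by their number of visits, whatever the algorithm displays. Following the entropy of this error at every scale gives a sharp memory lower bound.

To our knowledge, the trade-off between memory and regret has not been studied for fair ranking, and the best published guarantee for the objective and regret considered here is of order $1/\sqrt T$ [17].

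Sec. 2 describes the framework. Sec. 3 presents the algorithm and its regret bound. Sec. 4 determines the optimal trade-off and compares it with OFFR. Related work and limitations are discussed in Sec. 5 and 6. All proofs are in the appendices.

## 2 Two-sided fairness with bounded memory

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters $\alpha_1,\alpha_2,\beta,\eta,B$ introduced below. In particular, these constants do not depend on the numbers of users and items.

### 2.1 Recommendation framework

We use the model of [17]. There are $n$ users and $m$ items. User $i$ has item values $\mu_i\in[0,1]^m$ and activity $w_i>0$, with $\sum_iw_i=1$. A top-$k$ ranking gives exposure $b_r$ to the item at rank $r$, where $1\ge b_1\ge\dots\ge b_k\ge0$ and $\|b\|_1\le B$ for a fixed $B\ge1$. Let $\mathcal E\subset[0,1]^m$ be the set of exposure vectors of rankings, and $\bar{\mathcal E}$ its convex hull. One top-$k$ sort maximizes any linear function over $\bar{\mathcal E}$.

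For $\pi\in\bar{\mathcal E}^n$, let $v(\pi)=\sum_iw_i\pi_i$. The objective is
$$f_w(\pi)=\sum_{i=1}^nw_i\,\psi(\langle\mu_i,\pi_i\rangle)+h(v(\pi)),\qquad h(v)=\frac\beta m\sum_{j=1}^m\phi(v_j).$$
Here $\psi=\psi_{\alpha_1}$ and $\phi=\psi_{\alpha_2}$, where $\psi_\alpha(x)=\operatorname{sign}(\alpha)(\eta+x)^\alpha$ for $\alpha\neq0$ and $\psi_0(x)=\ln(\eta+x)$. The parameters satisfy $\alpha_1,\alpha_2<1$ and $\beta,\eta>0$. We denote by $\pi^*$ a maximizer, and set $f^*=f_w(\pi^*)$ and $v^*=v(\pi^*)$.

### 2.2 Online ranking and memory

At step $s$, a user $i_s$ is drawn from $w$, independently of the past, and is shown a ranking. After $t$ steps, let $c_i$ be the number of visits of user $i$, and $\pi_i^{(t)}$ the average exposure vector they were shown (a fixed default if $c_i=0$). The regret is
$$R^{(t)}=f^*-\mathbb E f_w(\pi^{(t)}).$$
We write $T_i=w_it$ and $T=t/n$.

An algorithm *uses $S$ bits* if its state $M_s$ takes at most $2^S$ values, and at step $s$ it draws the ranking and $M_s$ from a distribution determined by $(s,M_{s-1},i_s)$. We do not charge for the clock, the description of the instance, a read-only random string, or the workspace used within one step.

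## 3 Online ranking with small registers

### 3.1 The PAR algorithm

Our algorithm, PAR (Plan And Round), first chooses a mixture of two rankings, called the *plan*, and then displays one of them. The plan is the best response of the current user to a vector $\lambda$ of item prices.

**Proposition 1.** *Given $\mu\in[0,1]^m$, $\lambda\in\mathbb R^m$ and $s\ge1$, one can find with $O(\ln(es))$ top-$k$ sorts two vectors $e^-,e^+\in\mathcal E$ and $p\in[0,1]$ such that $\langle\mu,e^+-e^-\rangle\ge0$ and $x=pe^++(1-p)e^-$ maximizes $\psi(\langle\mu,x\rangle)+\langle\lambda,x\rangle$ over $\bar{\mathcal E}$ up to $B/s$.*

Independent coin flips would round the plans without bias, but their errors accumulate. Displaying $e^+$ whenever the user is behind would cancel the errors, but it is biased, and the bias matters because plans change between visits. The following automaton has neither defect.

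Define a probability density $\rho$ and, for $0<g\le1$, a function $F_g$ by
$$\sigma(x)=\int_{x-1}^{x+1}\Big(\frac{\sin(z/2)}z\Big)^8dz,\qquad \rho(x)\propto\int_{|x|}^\infty z\,\sigma(z)\,dz,\qquad F_g(x)=g\sum_{j\ge0}\rho(x-jg).$$
Cut $\mathbb R$ into $2^\ell$ *cells*, the preimages under $x\mapsto x/(1+|x|)$ of $2^\ell$ equal subintervals of $(-1,1)$. The automaton stores one cell, initially that of a draw from $\rho$. On input $(g,p)\in[0,1]^2$, it does the following.

- It draws $d$ from $\rho$ conditioned on the stored cell.
- It outputs $y=1$ with probability $\dfrac{F_g(d)-F_g(d-gp)}{g\rho(d)}$ (with probability $p$ if $g=0$), and $y=0$ otherwise.
- It stores the cell of $d'=d+g(y-p)$.

**Proposition 2.** *The automaton is well defined. For every fixed input sequence $(g_s,p_s)_{s\le c}$ and all real numbers $a_s$,*
$$\text{(i) }\ \mathbb Ey_s=p_s,\qquad\text{(ii) }\ \mathbb E\Big(\sum_sg_s(y_s-p_s)\Big)^2\lesssim1+c\,4^{-\ell},\qquad\text{(iii) }\ \mathbb E\Big(\sum_sa_s(y_s-p_s)\Big)^2\lesssim\sum_sa_s^2.$$

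Property (ii) controls the utility of the user. Property (iii) ensures that the correlations used to obtain (ii) do not harm the items.

> **Alg. 1 (PAR).** Keep a vector $V\in\mathbb R^m$, initially $0$, and an independent copy of the automaton for each user. At step $s$, with user $i$:
>
> 1. Set $\lambda=\nabla h\big(V/\max(s-1,1)\big)$. Compute $e^-,e^+,p$ and the plan $x$ by Prop. 1 with $\mu=\mu_i$.
> 2. Add $x$ to $V$, after rounding its coordinates down to multiples of $4^{-\lceil\log_2s\rceil}$.
> 3. Give $\big(\langle\mu_i,e^+-e^-\rangle/B,\ p\big)$ to the automaton of user $i$. Display $e^+$ if it outputs $1$, and $e^-$ otherwise.

Prices are updated with the plan rather than with the displayed ranking. The plans are therefore functions of the arrivals alone, and Prop. 2 applies conditionally on the arrivals.

**Theorem 3.** *For every instance, all integers $\ell\ge0$ and all $t\ge1$, PAR satisfies*
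$$R^{(t)}\lesssim\sum_{i=1}^nw_i\min\Big\{1,\ \frac{4^{-\ell}}{T_i}+\frac1{T_i^2}\Big\}+\frac{\ln(et)}t.$$

App. A proves this theorem and the two propositions. PAR knows neither $w$ nor $t$. For $\ell=0$ the bound gives $R^{(t)}\lesssim(n+\ln t)/t$, and the algorithm never needs to know whether two requests come from the same person.

### 3.2 Computational complexity

Step $s$ costs $O(\ln(es))$ top-$k$ sorts, one draw of $d$, and a constant number of evaluations of $\rho$ and $F_g$. We treat these scalar operations as exact. The stored state is finite: $\ell$ bits per user and $O(m\ln(et))$ bits for $V$.

## 4 The optimal use of memory

In this section activities are uniform. An algorithm could do much more with its memory than PAR does, for instance compress the records of many users jointly. The next theorem bounds what this can gain.

**Theorem 4.** *Let $n\ge8$, $1\le T\le4^n$, and let $\ell\ge0$ be an integer. There is an instance with two items, $k=1$ and identical users on which every algorithm that uses $\ell n$ bits has*
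$$R^{(t)}\gtrsim\frac{4^{-\ell}}{(\ell+1)\,T}+\frac1{T^2}.$$

The proof is in App. B. The factor $\ell+1$ that separates Theorems 3 and 4 can really be gained. When the frequency owed to a user is just too close to a simple fraction, it pays to almost forget a small share of such users and give their bits to the others.

**Theorem 5.** *Let $1\le T\le\sqrt n$ and let $\ell\ge0$ be an integer. For every instance there is an algorithm, depending on the instance, that uses $\ell n$ bits and has*
$$R^{(t)}\lesssim\frac{4^{-\ell}}{(\ell+1)\,T}+\frac1{T^2}.$$

The proof is in App. C. Together, the two theorems answer our question.

**Corollary 6.** *For $n\ge8$, $1\le T\le\sqrt n$ and every integer $\ell\ge0$,*
$$\sup_{m,k,b,\mu}\ \ \inf_{\text{algorithms using }\ell n\text{ bits}}R^{(t)}\ \asymp\ \frac{4^{-\ell}}{(\ell+1)\,T}+\frac1{T^2}.$$
*In particular, $\frac12\log_2\big(T/\ln(eT)\big)+O(1)$ bits per user are necessary and sufficient to match the worst-case rate of unlimited memory.*

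In this range, the term $\ln(et)/t$ of Th. 3 is $O(1/T^2)$. PAR therefore attains the optimal $\ell$-bit rate with registers that are longer by only $\lceil\frac12\log_2(\ell+1)\rceil$ bits.

OFFR sorts items by $\psi'(\hat u_i)\mu_{ij}+\frac\beta m\phi'(\hat v_j)$. Here $\hat v$ is the average exposure so far, and $\hat u_i$ is a running utility, initialized at the utility of a random ranking. It cannot reach the floor, because errors made at first visits stay in the averages.

**Proposition 7.** *Let $\alpha_1=\alpha_2=0$, $\eta=1$ and $\beta=3$. For every large enough multiple $n$ of $3$, there is an instance with three items on which OFFR has $R^{(t)}\gtrsim1/T$ for all $t\ge n$.*

The proof is in App. D. Table 1 collects the rates.

| Algorithm | Memory | Regret |
|---|---|---|
| OFFR | $n+m$ real numbers | $O\big((1+\sqrt n/m)/\sqrt T\big)$ by [17], and $\Omega(1/T)$ by Prop. 7 |
| PAR, no registers | $O(m\ln(et))$ bits | $O\big(1/T+\ln(et)/t\big)$ |
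| PAR | $\ell n+O(m\ln(et))$ bits | $O\big(4^{-\ell}/T+1/T^2+\ln(et)/t\big)$ |
| Optimal, for $T\le\sqrt n$ | $\ell n$ bits | $\Theta\big(4^{-\ell}/((\ell+1)T)+1/T^2\big)$ |

*Table 1: Regret for two-sided fairness with uniform activities and $T\ge1$.*

## 5 Related Work

The objective comes from [10], and the online model and regret from [17]. Prices given by the gradient of a concave objective are standard in online allocation [2], and Frank-Wolfe analyses of such rules appear in [5, 11]. Step 1 of our proof of Th. 3 is this known telescoping argument. Those works consider a function of one overall average, which does not cover a concave function of each user's own average. Fast rates for welfare maximization with goods arriving online are obtained in [3, 19], without memory constraints.

**Relationship to online rounding.** With constant $g$, unbiased rounding with bounded error is Madow's systematic sampling [14]. The idea of keeping the accumulated error exactly stationary is due to Liu, Sah and Sawhney [12]. They use a Gaussian, and observe that a parity constraint then rules out $\pm1$ steps. Aden-Ali [1] circumvents this by coupling three Gaussian walks. We circumvent it with a band-limited density, which is uniform modulo every small $g$, as in Widrow's quantization theorem [18]. Our cells form a compander [4], and the proof of Prop. 2 uses a forward-backward martingale decomposition in the spirit of [13].

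**Relationship to streaming lower bounds.** Braverman, Garg and Woodruff [7] proved that approximating a sum of random bits takes logarithmic memory, including for many interleaved sums. See [6] for several passes. Like them, we measure what an algorithm forgets by a conditional variance given its state. Their bounds are stated up to a constant factor in the number of bits, a precision that cannot identify the base $4$ in Th. 4. Our Lemma 9 is accurate to an additive constant number of bits per counter, and works modulo one. Its use of cross-entropy after Gaussian smoothing is related to [16].

## 6 Conclusion and discussion

Online two-sided fairness does not require records of individual users. Such records improve the regret from $1/T$ to $1/T^2$, and Cor. 6 gives the value of each bit along the way.

Several questions remain open. Th. 5 assumes a known instance and $T\le\sqrt n$, and we do not know whether an algorithm as simple as PAR can gain the factor $\ell+1$. Our lower bound is for uniform activities, and we do not claim that the term $\ln(et)/t$ is optimal. We have not evaluated PAR experimentally, and we have not optimized constants. Finally, a ranker without per-user state still reads $\mu_i$, so the absence of records is not by itself a privacy guarantee.

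## A Proof of Theorem 3

### A.1 Preliminary remarks

Extend $\phi$ outside $[0,1]$ by its tangent lines. Then $h$ is concave on $\mathbb R^m$, and $\nabla h$ is $L$-Lipschitz for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$, with $L\lesssim1/m$. Every $x\in\bar{\mathcal E}$ satisfies $\|x\|_2^2\le\|x\|_1\le B$. We use the standard binomial estimates
$$\mathbb P(c_i<T_i/2)\le e^{-T_i/8},\qquad\mathbb E\big[c_i^{-1};\,c_i\ge1\big]\le 2/T_i,\qquad\mathbb E\big[c_i^{-2};\,c_i\ge1\big]\le6/T_i^2.\tag1$$

Let $x_{i,s}$ be the plan that user $i$ would get at step $s$. It is determined by $i_1,\dots,i_{s-1}$. Let $x_s=x_{i_s,s}$ and $\bar v_s=\frac1s\sum_{\tau\le s}x_\tau$. Let $\bar\pi_i$ be the average of the plans that user $i$ actually received (the default if $c_i=0$). Finally, set $\hat w_i=c_i/t$ and $\varepsilon=\sum_iw_i\min(1,T_i^{-2})$.

### A.2 Main argument

**Step 1: plans under empirical activities.** Let $P_s=\sum_{\tau\le s}\psi(\langle\mu_{i_\tau},x_\tau\rangle)+s\,h(\bar v_s)$. For $s\ge2$, smoothness of $h$ gives
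$$P_s-P_{s-1}\ge\psi(\langle\mu_{i_s},x_s\rangle)+h(\bar v_{s-1})+\langle\nabla h(\bar v_{s-1}),x_s-\bar v_{s-1}\rangle-O(1/s).$$
The rounding errors in each coordinate of $V$ total at most $\sum_\tau\tau^{-2}\le2$. So the prices at step $s$ are within $O(1/s)$ of $\nabla h(\bar v_{s-1})$ in sup norm. By Prop. 1, we may replace $x_s$ by $\pi^*_{i_s}$ on the right at a further cost $O(1/s)$. Averaging over $i_s$ and using concavity of $h$ yields $\mathbb E[P_s-P_{s-1}]\ge f^*-O(1/s)$. By Jensen's inequality $f_{\hat w}(\bar\pi)\ge P_t/t$, and so
$$f^*-\mathbb Ef_{\hat w}(\bar\pi)\lesssim\ln(et)/t.\tag2$$

**Step 2: plans under true activities.** Let $\lambda^*=\nabla h(v^*)$, and define
$$\Delta_i(x)=\psi(\langle\mu_i,\pi_i^*\rangle)-\psi(\langle\mu_i,x\rangle)+\langle\lambda^*,\pi^*_i-x\rangle,\qquad\Gamma(v)=h(v^*)+\langle\lambda^*,v-v^*\rangle-h(v).$$
First-order optimality of $\pi^*$ and concavity give $0\le\Delta_i\lesssim1$ on $\bar{\mathcal E}$, and $\Gamma\ge0$. Since $\mathbb E\hat w=w$,
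$$f^*-f_w(\bar\pi)=\sum_iw_i\Delta_i(\bar\pi_i)+\Gamma(v(\bar\pi)),\qquad f^*-\mathbb Ef_{\hat w}(\bar\pi)=\mathbb E\Big[\sum_i\hat w_i\Delta_i(\bar\pi_i)+\Gamma(\bar v_t)\Big].$$
The function $\Gamma$ is nonnegative and $L$-smooth on $\mathbb R^m$, so $\|\nabla\Gamma\|_2^2\le2L\Gamma$. Hence $\Gamma(v)\le2\Gamma(v')+L\|v-v'\|_2^2$ for all $v,v'$. Also $w_i\le2\hat w_i$ unless $c_i<T_i/2$. With (1), (2) and Lemma 8 below, we get
$$f^*-\mathbb Ef_w(\bar\pi)\lesssim\frac{\ln(et)}t+\sum_iw_ie^{-T_i/8}+\frac1m\mathbb E\|v(\bar\pi)-\bar v_t\|_2^2\lesssim\frac{\ln(et)}t+\varepsilon.\tag3$$

**Step 3: rounding.** Condition on the arrivals. The vectors $\pi_i^{(t)}$ are independent, with means $\bar\pi_i$ by Prop. 2(i). For $c_i\ge1$, part (ii) bounds the variance of $\langle\mu_i,\pi^{(t)}_i\rangle$ by $O(c_i^{-2}+4^{-\ell}c_i^{-1})$. Part (iii), applied to each coordinate, gives $\mathbb E\|\pi_i^{(t)}-\bar\pi_i\|_2^2\lesssim1/c_i$. Expand $\psi$ and $h$ to second order around $\bar\pi$. The linear terms have mean zero, so
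$$\mathbb E\big[f_w(\bar\pi)-f_w(\pi^{(t)})\big]\lesssim\sum_i\mathbb E\Big[w_i\Big(\frac1{c_i^2}+\frac{4^{-\ell}}{c_i}\Big)+\frac{w_i^2}{c_i}\,;\ c_i\ge1\Big].$$
By (1), this is $O\big(\sum_iw_i\min\{1,T_i^{-2}+4^{-\ell}T_i^{-1}\}+1/t\big)$. Adding (3) proves the theorem. ∎

### A.3 Technical lemmas

**Lemma 8.** $\ \mathbb E\|v(\bar\pi)-\bar v_t\|_2^2\lesssim m\ln(et)/t+\varepsilon$.

*Proof.* With $\tilde\pi_i=\frac1t\sum_{s\le t}x_{i,s}$, write
$$v(\bar\pi)-\bar v_t=\sum_i(w_i-\hat w_i)\tilde\pi_i+\sum_i(w_i-\hat w_i)(\bar\pi_i-\tilde\pi_i).$$

The family $(x_{i,s})_{i\in[n]}$ is determined by $(s,V)$, so it belongs to a fixed set of at most $t(5t^3)^m$ families. For a fixed family $(z_i)$, the norm of $\sum_i(w_i-\hat w_i)z_i$ has mean at most $\sqrt{B/t}$. By McDiarmid's inequality it is sub-Gaussian with variance proxy $O(1/t)$. The first sum is an average of such vectors, so a union bound shows that its mean squared norm is $O(m\ln(et)/t)$.

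For the second sum, consider first a user with $T_i\ge1$. We have
$$T_i(\bar\pi_i-\tilde\pi_i)=(T_i-c_i)\bar\pi_i+\sum_{s\le t}(\mathbb 1\{i_s=i\}-w_i)\,x_{i,s}.$$
Both $c_i-T_i$ and the last sum are martingales with increments $O(1)$ and total conditional variance $O(T_i)$. By the Burkholder-Rosenthal inequality in Hilbert space [15], such martingales have $L^4$ norm $O(\sqrt{T_i}+1)$. By Cauchy-Schwarz, the term of user $i$ thus has $L^2$ norm $O(1/t)=O(w_i/T_i)$.

The users with $T_i<1$ contribute at most $O\big(\sum_{T_i<1}(w_i+\hat w_i)\big)$, which has $L^2$ norm $O\big(\sum_{T_i<1}w_i+t^{-1/2}\big)$. The second sum therefore has $L^2$ norm $O\big(\sum_iw_i\min(1,T_i^{-1})+t^{-1/2}\big)$. By Jensen's inequality, the square of this is $O(\varepsilon+1/t)$. ∎

*Proof of Proposition 1.* Let $e(\theta)\in\mathcal E$ maximize $\langle\theta\mu+\lambda,\cdot\rangle$, with deterministic tie breaking, and let $u(\theta)=\langle\mu,e(\theta)\rangle\in[0,B]$. Start from $\theta^-=\psi'(B)$ and $\theta^+=\psi'(0)$. Bisect until $\theta^+-\theta^-\le1/s$, maintaining
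$$\psi'(u(\theta^-))\ge\theta^-,\qquad\psi'(u(\theta^+))\le\theta^+.$$
Set $e^\pm=e(\theta^\pm)$. Adding their optimality conditions gives $\langle\mu,e^+-e^-\rangle\ge0$. By continuity, some mixture $x$ of $e^-$ and $e^+$ has $\theta:=\psi'(\langle\mu,x\rangle)\in[\theta^-,\theta^+]$, and it is found by inverting $\psi'$. Both $e^\pm$, and hence $x$, maximize $\langle\theta\mu+\lambda,\cdot\rangle$ up to $B/s$. Since $\theta\mu+\lambda$ is the gradient of the concave objective at $x$, the claim follows. ∎

*Proof of Proposition 2.* Write $\langle x\rangle=1+|x|$. The function $\sigma$ is even, with $\sigma\asymp\langle x\rangle^{-8}$ and $|\sigma'|\lesssim\langle x\rangle^{-8}$. Its Fourier transform $\int\sigma(x)e^{-\mathrm i\xi x}dx$ vanishes for $|\xi|>4$. As $\rho'$ is a negative multiple of $x\sigma(x)$, the transform of $\rho$ also vanishes there, and $\rho\asymp\langle x\rangle^{-6}$.

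**Stationarity and (i).** Fix $0<g\le1$ and write $F=F_g$. Since $2\pi/g>4$, Poisson summation gives $g\sum_{j\in\mathbb Z}\rho(x+jg)=1$. Thus we also have $F(x)=1-g\sum_{j\ge1}\rho(x+jg)$. Differentiate the defining series for $x\le0$, and this one for $x\ge0$. All terms of $F'$ are then nonnegative, and comparison with integrals gives, uniformly in $g$,
$$F'(x)\asymp\langle x\rangle^{-6},\qquad|F''(x)|\lesssim\langle x\rangle^{-6}.\tag4$$
So $F$ is a distribution function, and $F(x)-F(x-g)=g\rho(x)$.

Let $Y\sim F$, and let $U$ be independent and uniform on $[0,1)$. Then $d=Y+gU$ has density $\rho$. Given $d$, the variable $y=\mathbb 1\{U<p\}$ has the law used by the automaton. Moreover $d'=Y+g\,((U-p)\bmod1)$ also has density $\rho$. By induction, all $d_s$ and $d'_s$ have density $\rho$, and $\mathbb Ey_s=p_s$. The case $g=0$ is immediate.

**Orthogonality.** Let $I_s$ be the cell stored after input $s$. Given $I_s$, the steps up to $s$ are independent of the later steps. Hence functions $A_s$ of $(d_s,y_s)$ are pairwise orthogonal if $\mathbb E[A_s\mid I_{s-1}]=0$ for all $s$. The same holds if $\mathbb E[A_s\mid I_s]=0$ for all $s$.

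**Proof of (ii).** Every $x$ is within $2^{1-\ell}\langle x\rangle^2$ of the point of its closed cell nearest to $0$, and $\int\langle x\rangle^4\rho<\infty$. Let $z_s$ be the mean of $\rho$ conditioned on $I_s$. It follows that $d'_s-z_s$ and $d_s-z_{s-1}$ have second moments $O(4^{-\ell})$. Now
$$\sum_sg_s(y_s-p_s)=\sum_s(d_s'-z_s)-\sum_s(d_s-z_{s-1})+z_c-z_0.$$
Each of the two sums on the right has orthogonal terms, and $\mathbb Ez_s^2\lesssim1$. This gives (ii).

**Proof of (iii).** By orthogonality, it suffices to write $y-p=A+A'$, where $A,A'$ are functions of $(d,y)$ with bounded second moments and $\mathbb E[A\mid d]=\mathbb E[A'\mid d']=0$. If $g=0$ or $p\in\{0,1\}$, take $A'=0$.

Otherwise, condition on the lattice $\mathcal L=d+g\mathbb Z$, which is independent of $Y$, and let $\mathcal L'=\mathcal L-gp$. Then $d$ and $d'$ are the first points of $\mathcal L$ and $\mathcal L'$ to the right of $Y$. Also $y=\chi(Y)$, where $\chi$ is the indicator of $\mathcal L+(-gp,0]$. Define
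$$J(z)=\int_{-\infty}^z(\chi-p)\,F'.$$
Let $z_1<Y\le z_2$ be the consecutive points of $\mathcal L\cup\mathcal L'$ around $Y$, and let $\omega=F(z_2)-F(z_1)$. Since $\chi$ is constant between them,
$$y-p=\frac{J(z_2)}\omega+\frac{-J(z_1)}\omega.$$
One of the two points is in $\mathcal L'$ and the other is in $\mathcal L$. Let $A$ be the term of the former and $A'$ the term of the latter. Given $d$, the variable $Y$ falls in one of the two intervals adjacent to $d-gp\in\mathcal L'$, with probabilities proportional to their masses $\omega$. The two contributions to $\mathbb E[A\mid d]$ cancel. The same argument gives $\mathbb E[A'\mid d']=0$.

It remains to bound $J$. The density $\rho$ is the convolution of $F'$ with a uniform density, whose Fourier transform has isolated zeros. So the transform of $F'$ also vanishes for $|\xi|>4$. Thus $Y$ is uniform modulo $g$, and $J(+\infty)=0$. The function $\chi-p$ has a primitive bounded by $gp(1-p)$. Integrate by parts over $(-\infty,z]$ if $z\le0$, and over $[z,\infty)$ otherwise. By (4),
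$$|J(z)|\lesssim gp(1-p)\langle z\rangle^{-5},\qquad\omega\gtrsim gp(1-p)\langle Y\rangle^{-6}.$$
Therefore $|A|,|A'|\lesssim\langle Y\rangle$, which has a bounded second moment. ∎

## B Proof of Theorem 4

### B.1 Main inequality

Let $\mathbf 1_i$ be the $i$-th basis vector of $\mathbb R^n$. Norms in this appendix are Euclidean.

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon<1$, and let an algorithm that uses $\ell n$ bits output a bounded integer $y_s$ at each step, under uniform arrivals. Then $Z_t=\sum_{s\le t}(\epsilon+y_s)\mathbf 1_{i_s}$ satisfies*
$$\ln(1/\epsilon)\ \mathbb E\|Z_t\|^2\ \ge\ \epsilon^2t\,\Big[\Big(1-\frac4n\Big)\ln\frac1\epsilon-\ell\ln2-C_0\Big]-n.$$

*Proof.* Condition on the read-only random string. Set
$$\theta_s=\mathbb E[Z_s\mid M_s],\qquad\zeta_s=\theta_{s-1}+(\epsilon+y_s)\mathbf 1_{i_s}-\theta_s,$$
so that $Z_s-\theta_s=(Z_{s-1}-\theta_{s-1})+\zeta_s$. Given $M_{s-1}$, the vector $Z_{s-1}$ is independent of $(i_s,y_s,M_s)$. Hence the two summands are orthogonal, and $\mathbb E[\zeta_s\mid M_s]=0$. We obtain
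$$\mathbb E\|Z_t\|^2\ge\sum_{s\le t}\mathbb E\|\zeta_s\|^2,\qquad\theta_s+\zeta_s\equiv\theta_{s-1}+\epsilon\mathbf 1_{i_s}\pmod{\mathbb Z^n}.\tag5$$

Let $G$ be an independent standard Gaussian vector. For a finitely supported random vector $X$, let $H_r(X)$ be the differential entropy of $Y=X+\sqrt r\,G$ on the torus $\mathbb R^n/\mathbb Z^n$. Let $\nu$ be the density of $Y$, viewed as a periodic function. We use standard properties of entropy [8], including de Bruijn's identity $\partial_rH_r(X)=\frac12\mathbb E\|\nabla\ln\nu(Y)\|^2$, which on the torus follows from the heat equation.

A one-dimensional wrapped Gaussian density is at most $1+(2\pi r)^{-1/2}$. Also, $\theta_s$ takes at most $2^{\ell n}$ values. Therefore
$$-\frac n{\sqrt{2\pi r}}\le H_r(X)\le0,\qquad H_{\epsilon^2}(\theta_s)\le\ell n\ln2+\frac n2\ln(2\pi e\epsilon^2).\tag6$$

**Step 1: removing entropy costs variance.** Take $X=\theta_s$. As $\nu$ is a positive combination of Gaussian densities of covariance $rI$, the function $\ln\nu(y)+\|y\|^2/(2r)$ is convex. Thus
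$$-\ln\nu(Y+\zeta_s)\le-\ln\nu(Y)-\langle\nabla\ln\nu(Y),\zeta_s\rangle+\frac{\|\zeta_s\|^2}{2r}.$$
The middle term has mean zero, because $\mathbb E[\zeta_s\mid M_s,G]=0$. Entropy is at most cross-entropy, so
$$H_r(\theta_s+\zeta_s)\le H_r(\theta_s)+\frac{\mathbb E\|\zeta_s\|^2}{2r}.\tag7$$

**Step 2: arrivals create entropy.** Take $X=\theta_{s-1}$, which is independent of $i_s$. Let $r\ge\epsilon^2$ and $\gamma=\epsilon/\sqrt r\le1$. Let $\nu_i$ be the density of $Y+\epsilon\mathbf 1_i$, and $\bar\nu=\frac1n\sum_i\nu_i$. Translation preserves entropy, so
$$H_r(X+\epsilon\mathbf 1_{i_s})-H_r(X)=\frac1n\sum_i\mathrm{KL}(\nu_i\|\nu)-\mathrm{KL}(\bar\nu\|\nu).$$
Let $\Lambda_i=e^{\gamma G_i-\gamma^2/2}$. Then $\nu_i(Y)/\nu(Y)=1+W_i$, where $W_i=\mathbb E[\Lambda_i-1\mid Y]$. Bounding KL by the $\chi^2$ divergence, and using the independence of the $\Lambda_i$,
$$\mathrm{KL}(\bar\nu\|\nu)\le\operatorname{Var}\Big(\frac1n\sum_i\Lambda_i\Big)=\frac{e^{\gamma^2}-1}n\le\frac{2\gamma^2}n.$$

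Next, $(1+W)\ln(1+W)\ge W+W^2/2-W^3/6$ for $W\ge-1$, and $\mathbb E|W_i|^3\le\mathbb E|\Lambda_i-1|^3\lesssim\gamma^3$. So $\mathrm{KL}(\nu_i\|\nu)\ge\frac12\mathbb EW_i^2-O(\gamma^3)$. Moreover,
$$\mathbb E(\Lambda_i-1-\gamma G_i)^2=e^{\gamma^2}-1-\gamma^2\le\gamma^4,\qquad\gamma\,\mathbb E[G_i\mid Y]=-\epsilon\,\partial_i\ln\nu(Y).$$
These give $\mathbb EW_i^2\ge\epsilon^2\,\mathbb E(\partial_i\ln\nu(Y))^2-2\gamma^3$. With de Bruijn's identity,
$$H_r(\theta_{s-1}+\epsilon\mathbf 1_{i_s})\ge H_r(\theta_{s-1})+\frac{\epsilon^2}n\,\partial_rH_r(\theta_{s-1})-O\Big(\frac{\epsilon^3}{r^{3/2}}\Big)-\frac{2\epsilon^2}{nr}.\tag8$$

**Step 3: summing over times and scales.** By (5), the left sides of (7) and (8) are equal. Summing over $s$,
$$\frac{\mathbb E\|Z_t\|^2}{2r}+H_r(\theta_t)-H_r(\theta_0)\ge\sum_{s\le t}\Big[\frac{\epsilon^2}n\partial_rH_r(\theta_{s-1})-O\Big(\frac{\epsilon^3}{r^{3/2}}\Big)-\frac{2\epsilon^2}{nr}\Big].$$
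Integrate over $r\in[\epsilon^2,1]$. By (6), the left side gives at most $\ln(1/\epsilon)\,\mathbb E\|Z_t\|^2+n$. Again by (6),
$$H_1(\theta_{s-1})-H_{\epsilon^2}(\theta_{s-1})\ge n\big(\ln(1/\epsilon)-\ell\ln2-3\big).$$
The two error terms integrate to $O(\epsilon^2)$ and $\frac{4\epsilon^2}n\ln(1/\epsilon)$. The lemma follows. ∎

### B.2 The hard instance

Take $m=2$, $k=1$, $b_1=1$ and $\mu_i=(a,0)$ for all $i$. Let $x_i$ be the exposure of item 1 to user $i$, and $\bar x$ the mean of the $x_i$. Then
$$f_w=\frac1n\sum_i\psi(ax_i)+\frac\beta2\big(\phi(\bar x)+\phi(1-\bar x)\big).$$
The function $\Psi(p)=\frac\beta2(\phi'(1-p)-\phi'(p))$ is continuous and strictly increasing, with $\Psi(1/2)=0$. Fix $1/2<p_0<p_1<1$ such that $\Psi(p_1)\le\psi'(1)$ and $p_0=a_0/q$ is a fraction in lowest terms.

For each $p\in[p_0,p_1]$, the intermediate value theorem gives $a\in[\Psi(p_0)/\psi'(0),1]$ with $a\psi'(ap)=\Psi(p)$. For this $a$, the gradient of $f_w$ vanishes at $x_i\equiv p$. Strong concavity of $\psi$ on $[0,1]$ then gives
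$$f^*-f_w\gtrsim\frac1n\sum_i(x_i-p)^2.\tag9$$

Let $X_i$ count the displays of item 1 to user $i$, and let $D_i=X_i-pc_i$. Set $\epsilon=2^{-\ell-\ell_0}$, where the constant $\ell_0$ satisfies $(\ell_0/2-4)\ln2\ge C_0+1$ and $2^{-\ell_0}\le p_1-p_0$. Set
$$\Xi=\frac{\epsilon^2T}{\ln(1/\epsilon)}\asymp\frac{4^{-\ell}T}{\ell+1}.$$
We claim that, for a value of $p$ that does not depend on the algorithm,
$$\frac1n\sum_i\mathbb ED_i^2\gtrsim1+\Xi.\tag{10}$$

**Case $\Xi\ge2$.** Then $4^\ell\le T\le4^n$, so $\ell\le n$. Take $p=p_0+\epsilon/q$. Each visit of user $i$ adds $\epsilon+a_0$ or $\epsilon+a_0-q$ to $-qD_i$, so Lemma 9 applies to $Z_t=-qD$. As $n\ge\max(8,\ell)$, the bracket in the lemma is at least $(\ell_0/2-4)\ln2-C_0\ge1$. Hence $\frac{q^2}n\mathbb E\|D\|^2\ge\Xi-1$, which gives (10).

**Case $\Xi<2$.** Take $p=p_0$. Then $|D_i|\ge1/q$ unless $q$ divides $c_i$. We have
$$1-2\,\mathbb P(q\nmid c_i)\le\big|\mathbb Ee^{2\pi\mathrm ic_i/q}\big|=\Big(1-\frac2n\Big(1-\frac1n\Big)\Big(1-\cos\frac{2\pi}q\Big)\Big)^{t/2}.$$
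For $t\ge n$ the right side is bounded away from $1$, which gives (10).

Finally, $|D_i|\le c_i$. For $C\ge7$ and $T\ge1$,
$$\mathbb E[c_i^2;\,c_i>CT]\le\mathbb Ee^{2c_i-CT}\le e^{7-C},\qquad\text{so}\qquad\mathbb E(x_i-p)^2\ge\frac{\mathbb ED_i^2-e^{7-C}}{C^2T^2}.$$
With $C$ a large enough constant, (9) and (10) give $R^{(t)}\gtrsim(1+\Xi)/T^2$. ∎

## C Proof of Theorem 5

We may assume $4^\ell\le T$. Otherwise we use only $\lfloor\log_4T\rfloor$ bits per user, for which the claimed bound is already $O(1/T^2)$.

**Step 1: two rankings per user.** Let $\mathcal F_i$ be the face of $\bar{\mathcal E}$ on which $\langle\nabla_if_w(\pi^*),\cdot\rangle$ is maximal. It contains $\pi_i^*$. On $\prod_i\mathcal F_i$ the linear term of $f_w$ around $\pi^*$ vanishes, so
$$f^*-f_w(\pi)\lesssim\frac1n\sum_i\langle\mu_i,\pi_i-\pi_i^*\rangle^2+\|v(\pi)-v^*\|_2^2.$$
Every vertex of the polytope $\{x\in\mathcal F_i:\langle\mu_i,x-\pi_i^*\rangle=0\}$ lies on a face of $\mathcal F_i$ of dimension at most one. Draw independent vertices $x_i$ of these polytopes, with means $\pi_i^*$. Then $\mathbb E\|v(x)-v^*\|_2^2\le B/n$. Fix a realization that satisfies this bound, and write $x_i=p_ie_i^++(1-p_i)e_i^-$ with $e_i^\pm\in\mathcal E\cap\mathcal F_i$.

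The algorithm shows only $e_i^\pm$ to user $i$. Let $X_i$ count the displays of $e_i^+$, and let $D_i=X_i-p_ic_i$. Each user with $c_i<T/2$ costs $O(1/n)$. Using (1) and $1/n\le1/T^2$,
$$R^{(t)}\lesssim\frac1{T^2}\Big(1+\frac1n\sum_i\mathbb ED_i^2\Big).\tag{11}$$
Independent coin flips need no memory and give $\mathbb ED_i^2\le T$. This settles $\ell\le14$. From now on, let $\kappa=\ell-14\ge1$ and $K=2^\kappa$.

**Step 2: following a fraction.** Fix a user and drop the index $i$. Let $0\le a\le q$ be integers with $q\ge1$ and $|qp-a|\le1/2$, and let $\delta=p-a/q$. With $c(s)$ and $X(s)$ the counts after $s$ steps, define
$$Z(s)=a\,c(s)-qX(s)+q\delta s/n.$$
At a visit at step $s$, display $e^+$ if and only if $Z(s-1)>0$. We claim that
$$|Z(s)|\le q+1+Q(s),\qquad Q(s)=\max_{0\le s'\le s}\Big[\frac{s-s'}{2n}-\big(c(s)-c(s')\big)\Big].$$
Consider a maximal time interval on which $\mathbb 1\{Z>0\}$ is constant. At its start, $|Z|\le q+1$. Suppose $Z>0$ on it. If $\delta\le0$, then $Z$ does not increase. If $\delta>0$, then $a<q$, so each visit subtracts at least $1$ while each step adds at most $1/(2n)$. The case $Z\le0$ is symmetric, since $\delta<0$ implies $a\ge1$. This proves the claim.

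We have $\mathbb E\exp\big(\frac1{2n}-\mathbb 1\{i_s=i\}\big)\le1$. The maximal inequality for nonnegative supermartingales, applied backwards from $s$, gives $\mathbb P(Q(s)\ge x)\le e^{-x}$. Since $D=-Z(t)/q-\delta\,(c(t)-T)$,
$$\mathbb ED^2\lesssim1+\delta^2T.\tag{12}$$

**Step 3: memory.** The clock determines the fractional part of $Z_i(s)$. Store $\lfloor Z_i(s)\rfloor\bmod q_i$ in binary, and $\lfloor Z_i(s)/q_i\rfloor$ in unary with a sign and an end marker. This takes at most $\log_2q_i+6+Q_i(s)$ bits.

The indicators $\mathbb 1\{i_\tau=i\}$ are negatively associated [9], and the $Q_i(s)$ are nonincreasing functions of disjoint sets of them. Hence
$$\mathbb E\,e^{\sum_iQ_i(s)/2}\le\prod_i\mathbb Ee^{Q_i(s)/2}\le2^n.$$
So $\sum_iQ_i(s)\le4n$ for all $s\le t$, except with probability $te^{-n}\lesssim1/T^2$. Thus $\sum_i\log_2q_i+10n$ bits suffice. On overflow the algorithm continues arbitrarily, which adds $O(1/T^2)$ to the regret.

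**Step 4: choosing the fractions.** By Dirichlet's theorem, for every real $N\ge2$ there is a fraction $a/q$ with $1\le q\le N$ and $|qp-a|\le1/N$. Apply it with $N=K$. If $|\delta|\le1/(K\sqrt\kappa)$, keep this fraction.

Otherwise $|\delta|=1/(zK)$ with $q\le z<\sqrt\kappa$. Apply the theorem again with $N=2zK$, to get $a'/q'$ with error $|\delta'|\le|\delta|/(2q')$. The two fractions differ, so $1/(qq')\le2|\delta|$. This gives $q'\ge K/2$ and $|\delta'|\le K^{-2}$. Choose $a/q$ with probability $(\log_2z)/\kappa$, and $a'/q'$ otherwise. Note that $\log_2q\le\log_2z$ and $\log_2q'\le\log_2z+\kappa+1$.

In both cases, the fraction chosen for user $i$ satisfies
$$\mathbb E\log_2q_i\le\kappa+1,\qquad0\le\log_2q_i\le3\kappa,\qquad\mathbb E\delta_i^2\le\frac2{\kappa K^2}.$$
Make these choices independently. Since $\kappa^2\le T\le n$, Chebyshev's inequality gives $\sum_i\log_2q_i\le(\kappa+4)n$ with probability at least $3/4$. Markov's inequality gives $\frac1n\sum_i\delta_i^2\le4/(\kappa K^2)$ with probability at least $1/2$. Fix choices for which both hold. The algorithm then uses at most $(\kappa+14)n=\ell n$ bits, and (11) and (12) give the stated regret. ∎

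## D Proof of Proposition 7

Let $k=1$ and $b_1=1$. Two thirds of the users are of type A, with values $(1,0,0)$. The others are of type B, with values $(1,\frac34,0)$. Let $\pi^*$ show item 1 to type A and item 2 to type B, so that $v^*=(\frac23,\frac13,0)$. The vector $n\nabla_if_w(\pi^*)$ equals
$$\Big(\tfrac12+\tfrac35,\ \tfrac34,\ 1\Big)\ \text{ for type A},\qquad\Big(\tfrac47+\tfrac35,\ \tfrac37+\tfrac34,\ 1\Big)\ \text{ for type B}.$$
In both cases the assigned item wins by at least $1/140$, so $\pi^*$ is optimal. Call any other display a *mistake*, and let $E_i$ be the number of mistakes made on user $i$ in the first $n$ steps. By concavity,
$$R^{(t)}\ge\frac1{140\,n}\,\mathbb E\sum_{i:\,c_i\ge1}\frac{E_i}{c_i}.$$

As $n\to\infty$, the following two events hold with probability tending to $1$.

- For every $s\in(n/2,n]$, the share of type A among the first $s-1$ arrivals is within $1/600$ of $2/3$. This follows from Hoeffding's inequality.
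- At least $n/20$ users of type B make their first visit during $(n/2,n]$. This follows from McDiarmid's inequality, as the mean number is asymptotic to $\frac n3(e^{-1/2}-e^{-1})>0.07n$.

Suppose both hold and $\sum_iE_i\le n/1500$. For large $n$, we then have $\|\hat v-v^*\|_\infty\le1/300$ throughout $(n/2,n]$. At the first visit of a type B user, $\hat u_i=7/12$. The score of item 1 then exceeds that of item 2 by at least $\frac3{19}-\frac3{20}-\frac2{300}>0$. So there are at least $n/20$ mistakes, a contradiction. Hence $\mathbb E\sum_iE_i\gtrsim n$.

Finally, $E_i$ is at most the number of visits of user $i$ in the first $n$ steps, which gives $\mathbb E[E_ic_i]\le2T$. By Cauchy-Schwarz,
$$\mathbb E\sum_{i:\,c_i\ge1}\frac{E_i}{c_i}\ \ge\ \frac{\big(\mathbb E\sum_iE_i\big)^2}{\mathbb E\sum_iE_ic_i}\ \gtrsim\ \frac nT.$$
This proves the proposition. ∎
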